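# Two Kernels Classify the Blocks of Infinitely Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yu, Zhu and Hayou classified the infinite-width-then-depth limits of residual networks by two scaling exponents and singled out Depth-μP. We ask the complementary question: when do two *different blocks* have the same limit? For smooth perceptron blocks of any depth trained by SGD, we prove that this happens if and only if the blocks have the same NNGP kernel and the same neural tangent kernel. Thus two kernels computed at initialization determine the whole feature-learning trajectory. It follows that block depth is not an invariant of the limit. Every limit of one-layer blocks is exactly a limit of $k$-layer blocks. Conversely, for normalized and mean-subtracted blocks, every limit of any block depth is approximated arbitrarily well by alternating a frozen and a trained one-layer block. When one such block is repeated, its depth does matter, and a sharp inequality between the Taylor coefficients of the two kernels describes how.

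## 1 Introduction

Consider a residual network
$$x^l=x^{l-1}+L^{-\alpha}g^l(x^{l-1}),\qquad l=1,\dots,L,$$
with weight updates of size $L^{-\gamma}$. Yang et al. [1] argue that $\alpha=\gamma=1/2$, which they call Depth-μP, is the best choice of exponents. They also make two observations about the block $g^l$. Even activations work especially well, which they attribute to the decorrelation of gradients between blocks. Blocks with several layers work less well, which they attribute to the loss of multiplicative interaction between the updates inside a block.

Both explanations concern the inside of a block. This raises a prior question: **what does an infinitely deep network retain of its block?**

### 1.1 A Complete Invariant

View one block as a small network. It has an NNGP kernel $K$ and a neural tangent kernel (NTK) $\Theta$, in which each layer is weighted by its learning rate. We call $(K,\Theta)$ the *signature*.

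Theorem 5.2 shows that two Depth-μP networks have the same limit under all SGD training routines exactly when their signatures agree. It also covers periodic mixtures of blocks, whose signatures average, and the parametrizations $\alpha=1-\gamma\in(1/2,1)$, whose signature is $(0,\Theta)$.

Linearizing each block in its weights explains why $\Theta$ appears, but does not prove the theorem. After one step, the input of a block depends on that block's own initial weights. This feedback passes through every layer of the block and is as large as the learned update. The main work is to show that it can be expressed through $K$ alone.

### 1.2 Consequences for Block Depth

With normalization, $K=\sum_m K_{[m]}\rho^m$ and $\Theta=\sum_m\Theta_{[m]}\rho^m$ are power series in the cosine $\rho$ between two block inputs. Theorem 7.1 gives the following picture, where $\eta$ is the sum of the learning rates in a block.

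| Network | Signature |
|---|---|
| One repeated block of depth 1 | $\Theta_{[m]}=m\eta K_{[m]}$ |
| One repeated block of any depth | $\eta K_{[m]}\le\Theta_{[m]}\le m\eta K_{[m]}$ |
| Two alternating blocks of depth 1 | dense among pairs with nonnegative coefficients |

### 1.3 Scope

As in [1], width goes to infinity before depth and the number of steps is fixed. We freeze the input and output layers. Minibatches, schedules and momentum are allowed. Adam, attention and nonsmooth activations are not covered. In particular, we make no claim about the Adam experiments in [1].

## 2 Related Works

### 2.1 Depth Scaling

The rigorous analysis in [1] is for linear one-layer blocks. Appendix E of [1] argues heuristically that the nonlinear limit is Gaussian, by approximating each feature with a linear combination of independent block outputs. Our Lemma B.2 makes that idea rigorous.

Zhang and Hayou [2] prove that the width and depth limits commute in trained linear networks. Yao, Wu and Gao [3] study one-layer blocks $W\phi(x)$. Bordelon et al. [4, 5] derive depth limits by dynamical mean field theory. The scaling $\alpha=1$ is studied in [6, 7, 8]; there the blocks do not linearize, and our results do not apply. Zhou and Bordelon [9] describe Gaussian residual streams for two-layer blocks under another joint scaling, and show that hidden units can be regrouped between width and depth.

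These works describe the limit of a given architecture. To our knowledge, none determines which blocks share a limit. The form of our equations, with correlations and responses closed by a covariance function, is familiar from spherical spin glasses [10].

### 2.2 Kernels of Wide Networks

The kernels $K$ and $\Theta$ and their Hermite expansions are standard [11, 12, 13]. Bietti and Bach [14] show that deep and shallow ReLU kernels have the same approximation properties. The closest precedent for Theorem 7.1 is due to Simon, Anand and DeWeese [15], who realize any dot-product kernel as the NNGP kernel or the NTK of a network with one hidden layer. We use their choice of Hermite coefficients. Those results concern the kernel regime. Here features are learned, and both kernels must be matched at once.

## 3 Warm-Up: One Step with Two Different Blocks

This section is only motivation. Let $G$ denote mean subtraction, and compare the blocks $G\phi(Wx)$ and $W^2G\phi(W^1x)$, with $W^2$ frozen. Take one SGD step with block input $x_0$ and backpropagated vector $p_0$, and then feed in $x_1$.

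In the first block, the learned contribution is proportional to
$$L^{-1}\langle x_0,x_1\rangle\,\Lambda p_0,\qquad \Lambda=\mathrm{diag}\big(\phi'(h_0)\phi'(h_1)\big),$$
where $h_0,h_1$ are the preactivations. In the second block, $\Lambda$ is replaced by $W^2\Lambda W^{2\top}$. These matrices are very different, but both average over many blocks to $\mathbb E[\phi'(h_0)\phi'(h_1)]\,I$. This produces the NTK.

There is a second effect. The vector $x_1$ contains, with weight of order $L^{-1/2}$, the gradient that this same block sent backward. The block's response to that component is also of order $L^{-1}$. The terms $R$ and $S$ below record such responses.

## 4 Preliminaries

For $x,y\in\mathbb R^n$ let $\langle x,y\rangle=x^\top y/n$ and $Gx=x-\langle x,\mathbf 1\rangle\mathbf 1$. For random variables let $\langle x,y\rangle=\mathbb E xy$ and $Gx=x-\mathbb Ex$. In both cases $\|x\|^2=\langle x,x\rangle$.

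### 4.1 Blocks

An *activation* is a smooth function whose derivatives of every order $\ge1$ are bounded. Examples are the identity, tanh, GELU, SiLU and $\sqrt{1+h^2}$. A *block of depth $k$* computes
$$u^0=N(x),\qquad h^j=W^ju^{j-1},\qquad u^j=G_j\phi_j(h^j)\quad(1\le j\le k),\qquad g(x)=u^k.$$
Here $G_k=G$, and $G_j\in\{I,G\}$ for $j<k$. Layer $j$ has learning rate $\eta_j\ge0$. A constant block multiplier is absorbed in $\phi_k$.

The map $N$ is either the identity, in which case we put $\nu\equiv1$ and $\sigma=0$, or
$$N(x)=\nu(\|Gx\|^2)\,(Gx+\sigma\mathbf 1),\qquad \nu(q)=(q+\sigma_0^2)^{-1/2},\qquad\sigma_0>0,\ \sigma\ge0.$$
The main model of [1] has $k=1$ and $N=\mathrm{id}$. Ordinary LayerNorm has $\sigma=0$. For $\sigma=\sigma_0$ the stabilizer also enters the numerator, so that $\|N(x)\|=1$ exactly.

A *design* is a finite list of blocks, repeated periodically with independent weights. It is *spherical* if all its blocks have the same $\sigma=\sigma_0$ and every $G_j$ equals $G$.

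### 4.2 Training

Fix $\alpha\in[1/2,1)$ and put $\varepsilon=L^{-\alpha}$ and $\tau=L^{\alpha-1}$. Thus $\varepsilon\tau=1/L$ and $\varepsilon\le L^{-1/2}\le\tau$. The network is
$$x^0=U\xi,\qquad x^l=x^{l-1}+\varepsilon g^l(x^{l-1}),\qquad f=\langle V,x^L\rangle.$$
The frozen weights $U,V$ have independent $\mathcal N(0,1)$ entries. Each $W^{l,j}\in\mathbb R^{n\times n}$ starts with independent $\mathcal N(0,1/n)$ entries.

A *training routine* consists of inputs $\xi_0,\dots,\xi_T$, losses $\ell_t$ with Lipschitz derivatives, and real numbers $w_{ts}$ for $s<t$. We put $w_{tt}=0$. The backward pass starts from $p_t^L=\chi_tV$, where $\chi_t=\ell_t'(f_t)$. In block $l$ it computes
$$v^k=p^l,\qquad \delta^j=\phi_j'(h^j)\odot G_jv^j,\qquad v^{j-1}=W^{j\top}\delta^j,\qquad p^{l-1}=p^l+\varepsilon N'(x^{l-1})^\top v^0.$$
The weights at step $t$ are
$$W_t^j=W_0^j-\frac{\tau\eta_j}{n}\sum_{s<t}w_{ts}\,\delta_s^j\,(u_s^{j-1})^\top.$$
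For $w_{ts}=1$ and $\alpha=1/2$ this is SGD in Depth-μP. Other choices of $w$ give minibatches, schedules, momentum and test inputs.

### 4.3 The Signature

For $x,y$ in an inner product space, put
$$\dot K^0=\nu(\|x\|^2)\,\nu(\|y\|^2),\qquad K^0=\dot K^0\,(\langle x,y\rangle+\sigma^2),\qquad\Theta^0=0.$$
Given $K^{j-1}$, let $(h,h')$ be centered Gaussian with covariance $K^{j-1}$ on $\{x,y\}$, and put
$$
\begin{aligned}
K^j&=\langle G_j\phi_j(h),G_j\phi_j(h')\rangle,& J^j&=\mathbb E\,\phi_j'(h)\phi_j'(h'),\\
\dot K^j&=J^j\dot K^{j-1},&\Theta^j&=J^j(\Theta^{j-1}+\eta_jK^{j-1}).
\end{aligned}\tag{1}
$$
Price's formula states that $d\,\mathbb EF(Z)=\frac12\sum_{a,b}\mathbb E[\partial_a\partial_bF(Z)]\,d\Sigma_{ab}$ for $Z\sim\mathcal N(0,\Sigma)$. It shows that these kernels are smooth functions of the Gram matrix of $(x,y)$, up to the boundary of the positive semidefinite cone. It also gives $\dot K^j=\partial K^j/\partial\langle x,y\rangle$.

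**Definition 4.1.** Let $(\bar K,\bar\Theta)$ be the average of $(K^k,\Theta^k)$ over the blocks of a design. The *signature* is $(\bar K,\bar\Theta)$ if $\alpha=1/2$, and $(0,\bar\Theta)$ if $\alpha>1/2$.

## 5 Classification of Blocks

We write $\sum'_{s\le t}$ for a sum whose term $s=t$ is halved.

**Definition 5.1 (Limit system of a pair $(K,\Theta)$).** For $\lambda\in[0,1]$,
$$
\begin{aligned}
x_t(\lambda)&=U\xi_t+Z_t(\lambda)+\sum_{s<t}\int_0^\lambda a_{ts}\,p_s\,d\mu,\\
p_t(\lambda)&=\chi_tV+\tilde Z_t(1)-\tilde Z_t(\lambda)+\sum_{s\le t}\int_\lambda^1b_{ts}\,x_s\,d\mu,
\end{aligned}\tag{2}
$$
where $\chi_t=\ell_t'(\langle V,x_t(1)\rangle)$. At each depth write $C_{ts}=\langle x_t,x_s\rangle$, $D_{ts}=\langle p_t,p_s\rangle$, $K_{ts}=K(x_t,x_s)$, and so on.

The objects $U,V,Z,\tilde Z$ are independent, centered and Gaussian. The first two are standard. The last two start at zero and have independent increments, with covariances $K_{ts}\,d\lambda$ and $D_{ts}\dot K_{ts}\,d\lambda$ respectively.

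Substituting (2) into itself terminates, and expresses each variable linearly in $U,V,dZ,d\tilde Z$. Let $R_{ts}(\lambda)$ be the resulting coefficient of $d\tilde Z_s(\lambda)$ in $x_t(\lambda)$. Let $S_{ts}(\lambda)$ be the coefficient of $dZ_s(\lambda)$ in $p_t(\lambda)$. The drifts are defined by
$$
a_{ts}=R_{ts}\dot K_{ts}-w_{ts}\Theta_{ts},\qquad
{\sum_{s\le t}}'b_{ts}\,dC_{ts}=\sum_{s<t}D_{ts}\,da_{ts}+{\sum_{s\le t}}'S_{ts}\,dK_{ts}.\tag{3}
$$
In (3), $d$ is the differential in the variables $C_{t0},\dots,C_{tt}$, with $R$ and the earlier $C_{ss}$ held fixed.

**Theorem 5.2.**

**(a)** For every design, exponent $\alpha$ and training routine, the limit system of the signature has a unique solution with bounded coefficients. At any finitely many $(t,\lambda)$, the joint empirical distribution of the coordinates of $U,V,x_t^{\lfloor\lambda L\rfloor},p_t^{\lfloor\lambda L\rfloor}$ converges almost surely to the corresponding law of this solution, as $n\to\infty$ and then $L\to\infty$. At infinite width, the error in outputs and inner products is $O(L^{-1/2})$ if $\alpha=1/2$, and $O(L^{\alpha-1}+L^{1-2\alpha})$ otherwise.

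**(b)** Let the input dimension be at least two. Two designs, possibly with different exponents, have the same limit for all training routines if and only if their signatures are equal.

**(c)** In input dimension at least two, among spherical designs with a given $\sigma$ and with $\Theta\not\equiv0$, the limiting outputs after one SGD step already determine the signature.

The proof is in Appendices A–E.

**Remark 5.3.** For $k=1$, $N=\mathrm{id}$ and $\alpha=1/2$, part (a) confirms the Gaussianity predicted in [1, Appendix E]. For $s<t$, equation (3) then reads
$$b_{ts}=J_{ts}(S_{ts}-\eta_1w_{ts}D_{ts})+D_{ts}(R_{ts}-\eta_1w_{ts}C_{ts})\,\mathbb E\,\phi''(h_t)\phi''(h_s).$$
The last summand and the coefficient $b_{tt}$ are absent from the recursion proposed there.

## 6 Feature Diversity and Gradient Diversity

By (2), $\|x_t(\lambda+e)-x_t(\lambda)\|^2=eK_{tt}(\lambda)+o(e)$. So $K$ measures the roughness in depth that [1] calls feature diversity.

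Gradient diversity, by contrast, is not a property of the limit. For the block $G\phi(Wx)$ at initialization, the correlation between the preactivation gradients of neighboring blocks tends to $(\mathbb E\phi'(h))^2/\mathbb E\phi'(h)^2$. This vanishes for even $\phi$, which is the argument in [1, Section 8].

Now append a frozen linear layer to each block. By (4) below, the preactivation gradients of the trained layers become independent across blocks for *every* $\phi$. By (1), the signature is unchanged. Decorrelating these gradients therefore has, by itself, no effect on the SGD limit.

The role of evenness can instead be stated as follows.

**Corollary 6.1.** Split $\phi=\phi_{\rm e}+\phi_{\rm o}$ into even and odd parts. A network of one-layer blocks with activation $\phi$ has the same limit as the network that alternates the activations $\sqrt2\phi_{\rm e}$ and $\sqrt2\phi_{\rm o}$, with the same learning rate and the same $N$.

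*Proof.* The symmetry $(h,h')\mapsto(-h,-h')$ cancels the cross terms in $K^1$ and $J^1$. Hence the signatures agree. ∎

For GELU and SiLU, $\phi_{\rm o}(h)=h/2$. Such a network is thus equivalent to an even-activation network in which every second block has been replaced by a linear one.

## 7 The Role of Block Depth

For spherical designs, both kernels are functions of $\rho=K^0(x,y)\in[-1,1]$.

**Theorem 7.1.**

**(a)** Every limit of a design with blocks of depth 1 is the limit of a design with blocks of depth $k$, for every $k$. The layers within each block can be given equal learning rates.

**(b)** Consider a spherical design consisting of one block, with $\alpha=1/2$ and $\eta=\sum_j\eta_j$. Its kernels are power series with nonnegative coefficients and no constant term, and
$$\eta K_{[m]}\le\Theta_{[m]}\le m\,\eta K_{[m]}\qquad(m\ge1).$$
Block depth 1 attains the upper bound for all $m$. A block that trains only a final linear layer attains the lower bound for all $m$.

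**(c)** Let $K,\Theta$ be any power series with nonnegative coefficients, no constant term, and $\sum m^2(K_{[m]}+\Theta_{[m]})<\infty$. There are spherical Depth-μP designs, each alternating one frozen and one trained block of depth 1, whose signatures converge to $(K,\Theta)$ in $C^2[-1,1]$. This applies to the signature of every spherical design, with any block depths and any $\alpha\in[1/2,1)$. In that case the limits of the alternating designs converge to the limit of the given design, for every training routine.

*Proof.* (a) Replace $G\phi(WN(x))$, with learning rate $\eta$, by $G\phi(W^k\cdots W^1N(x))$, with all rates $\eta/k$. By (1), the signature is unchanged.

(b) Each preactivation variance is independent of $x$. By the Hermite expansion, $K^j=g_j(K^{j-1})$ and $J^j=g_j'(K^{j-1})$, where $g_j$ is a power series with nonnegative coefficients. Mean subtraction removes its constant term.

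Write $g_k\circ\dots\circ g_j(c)=\sum_{r\ge1}f_{jr}c^r$. Then (1) gives
$$K=\sum_rf_{jr}(K^{j-1})^r\quad\text{for each }j,\qquad\Theta=\sum_j\eta_j\sum_r r f_{jr}(K^{j-1})^r.$$
The series $(K^{j-1})^r$ has nonnegative coefficients and no term of degree below $r$. So only $1\le r\le m$ contributes to degree $m$, which proves both inequalities. For $j=1$ only $r=m$ contributes. For a final linear layer only $r=1$ does.

(c) Let $H_m$ be the orthonormal Hermite polynomials. As in [15], put
$$\psi=\sum_m\sqrt{2K_{[m]}}\,H_m,\qquad\varphi=\sum_m\sqrt{2\Theta_{[m]}/m}\,H_m.$$
These belong to the Gaussian Sobolev spaces of orders 2 and 3 respectively. Choose smooth compactly supported $\psi_i\to\psi$ and $\varphi_i\to\varphi$ in those spaces. Alternate a frozen block with activation $\psi_i$ and a block with activation $\varphi_i/\sqrt i$ and learning rate $i$.

Write $K_\psi(\rho)=\mathrm{Cov}(\psi(h),\psi(h'))$, where $h,h'$ are standard Gaussians with correlation $\rho$. The signature of this design is
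$$\Big(\tfrac12K_{\psi_i}+\tfrac1{2i}K_{\varphi_i},\ \ \tfrac12\rho K'_{\varphi_i}\Big).$$
For $r\ge1$ we have $K_\psi^{(r)}=\mathbb E\,\psi^{(r)}(h)\psi^{(r)}(h')$, so Cauchy–Schwarz gives convergence to $(K,\Theta)$ in $C^2$.

The signature of a spherical design has nonnegative coefficients and is smooth up to $\rho=1$. It therefore satisfies the summability condition. Lemma D.2 gives convergence of the limits. ∎

Two block types are needed in (c). The spherical block $GW^2G\phi(W^1N(x))$ has $\Theta_{[m]}=(m\eta_1+\eta_2)K_{[m]}$. If $\phi$ is not affine, it is not a polynomial, so infinitely many $K_{[m]}$ are positive. If also $\eta_2>0$, the signature violates the closed conditions
$$m'\,\Theta_{[m]}K_{[m']}=m\,\Theta_{[m']}K_{[m]},$$
which every repeated one-layer block satisfies. By Theorem 5.2(c), this difference is visible in the outputs.

So the linearization inside deep blocks observed in [1, Section 9] does occur, but it does not shrink the set of SGD limits. Part (b) identifies a sense in which block depth 1 is nevertheless extremal. For a given $K$, and hence given signal propagation at initialization, and a given total learning rate, it has the largest tangent kernel in every degree.

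## Appendix A. The Infinite-Width Limit

We use the following theorem.

**Master Theorem [16].** Consider a finite computation that starts from independent standard Gaussian vectors and matrices with independent $\mathcal N(0,1/n)$ entries. It may multiply by these matrices or their transposes, apply pseudo-Lipschitz coordinatewise maps of earlier vectors and scalars, and form coordinate averages. (Pseudo-Lipschitz means locally Lipschitz with a polynomially growing constant.)

Then coordinate averages of pseudo-Lipschitz functions of the vectors converge almost surely to the corresponding expectations of random variables, called *kets*. Kets obey the same coordinatewise maps, with each scalar replaced by its limit. The ket of $Wy$ is
$$\widehat{Wy}+\sum_z z\;\mathbb E\frac{\partial y}{\partial\widehat{W^\top z}},$$
summed over earlier products $W^\top z$, and symmetrically for $W^\top$. The *hats* are centered Gaussian, with $\langle\widehat{Wy},\widehat{Wy'}\rangle=\langle y,y'\rangle$. The families of hats for different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial kets. Derivatives are taken in the defining formulas, with scalars held constant.

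Our training procedure is such a computation. From now on all vectors denote kets, and we often omit the block index. The theorem gives
$$
h_t^j=\hat h_t^j+\tau\sum_{s<t}A^j_{ts}\delta_s^j,\qquad v_t^{j-1}=\hat v_t^{j-1}+\tau\sum_{s\le t}B^j_{ts}u_s^{j-1},\tag{4}
$$
where
$$
\begin{aligned}
A^j_{ts}&=\tau^{-1}\mathbb E\frac{\partial u_t^{j-1}}{\partial\hat v_s^{j-1}}-\eta_jw_{ts}\langle u_t^{j-1},u_s^{j-1}\rangle,\\
B^j_{ts}&=\tau^{-1}\mathbb E\frac{\partial\delta_t^j}{\partial\hat h_s^j}-\eta_jw_{ts}\langle\delta_t^j,\delta_s^j\rangle.
\end{aligned}\tag{5}
$$
For $1\le j<k$, the *inner kets* $h^j,u^j,v^j,\delta^j$ involve only the hats $\hat h^j,\hat v^j$ of their own block. All other kets involve only $U$, $V$ and the families $\omega^l=(\hat h^{l,k},\hat v^{l,0})$.

By induction, $x$ and $p$ are centered, and $v^j$ is centered whenever $G_j=G$. Hence $\delta^j=\phi_j'(h^j)v^j$.

In block $l$, put $C_{ts}=\langle x_t^{l-1},x_s^{l-1}\rangle$, $D_{ts}=\langle p_t^l,p_s^l\rangle$, $\nu_t=\nu(C_{tt})$ and $\nu_t'=\nu'(C_{tt})$. Define the centered noises
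$$z_t^l=G\phi_k(\hat h_t^{l,k}),\qquad\zeta_t^l=\nu_t\hat v_t^{l,0}.$$
On our kets, $N'(x)^\top v=\nu Gv+2\nu'\langle x+\sigma,v\rangle x$. Therefore, exactly,
$$
p_t^l=\chi_tV+\varepsilon\sum_{m>l}\zeta_t^m+\frac1L\sum_{m>l}\sum_{s\le t}b^m_{ts}x_s^{m-1},\tag{6}
$$
with
$$
b^l_{ts}=\nu_t\nu_sB^1_{ts}+2\cdot\mathbb 1_{s=t}\,\nu_t'\Big(\tau^{-1}\langle x_t^{l-1},\hat v_t^0\rangle+\sum_{r\le t}B^1_{tr}\nu_r(C_{tr}+\sigma^2)\Big).\tag{7}
$$
Gaussian integration by parts gives
$$
\langle x_t^{l-1},\hat v_t^0\rangle=\sum_{r<t}\mathbb E\Big[\frac{\partial x_t^{l-1}}{\partial\hat v_r^0}\Big]\langle\delta_r^1,\delta_t^1\rangle.\tag{8}
$$
Finally, suppose $\psi$ is Lipschitz and the family $\hat h^j$ has bounded covariance. The Gaussian Poincaré inequality, applied to $\mathbb E[Y\mid\hat h^j]$, gives
$$
|\mathrm{Cov}(\psi(\hat h_t^j),Y)|\lesssim\max_s\|\partial Y/\partial\hat h_s^j\|.\tag{9}
$$
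None of these facts requires a nonsingular covariance.

## Appendix B. Estimates Uniform in Depth

Constants may depend on the design and the routine, but not on $L$ or on block indices. We use three notions of size.

- $Y=O(e)$ means that every $L^q$ norm of $Y$, $q<\infty$, is at most a constant times $e$. The constant may depend on $q$.
- $Y=O_*(e)$ means that, in addition, the first derivatives in every $\omega^m$ are $O(\varepsilon e)$.
- $Y=O_l(e)$ means the same, except that the derivatives in $\omega^l$ need only be $O(e)$.

Sizes multiply under products, by Hölder's inequality. Applying an activation or one of its derivatives preserves $O_l(1)$. Since $1/L\le\varepsilon$, for any set $I$ of blocks,
$$
Y^m=O_m(e)\ \text{ for all }m\quad\Longrightarrow\quad\frac1L\sum_{m\in I}Y^m=O_*(e).\tag{10}
$$

**Lemma B.1.** The scalars $A,B,b,\chi$ are bounded, and all kets and their first derivatives are $O(1)$. Moreover, $x,p=O_*(1)$ and $h^{l,k},\delta^{l,k}=O_l(1)$.

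*Proof.* We use induction on $t$.

*Forward pass.* Put
$$\mathsf a_l=\max_{j,s}|A^{l,j}_{ts}|+\max_j\|u_t^{l,j-1}\|,\qquad M_l=\Big(\frac1L\sum_{m\le l}\mathsf a_m^2\Big)^{1/2}.$$
The $z_t^m$ are independent and centered, with $\|z_t^m\|\lesssim\mathsf a_m$. Also $\|u_t^{m,k}-z_t^m\|\lesssim\tau\mathsf a_m$. Hence $\|x_t^l\|\lesssim1+M_l$. Next,
$$\frac{\partial x_t^{l-1}}{\partial\hat v_s^{l,0}}=\frac1L\sum_{m<l}\phi_k'(h_t^{m,k})\sum_{r<t}A^{m,k}_{tr}\frac{\partial\delta_r^{m,k}}{\partial\hat v_s^{l,0}},$$
which has norm $\lesssim\varepsilon M_{l-1}$ by the induction hypothesis. By (5), $|A^{l,1}_{ts}|+\|u_t^{l,0}\|\lesssim1+M_{l-1}$.

For $j<k$, equation (4) gives
$$\|u_t^j\|\lesssim1+\|u_t^{j-1}\|+\max_r|A^j_{tr}|,\qquad\|\partial u_t^j/\partial\hat v_s^j\|\lesssim\tau\max_r|A^j_{tr}|.$$
Moving up through the block yields $\mathsf a_l\lesssim1+M_{l-1}$. The discrete Gronwall inequality, applied to $\mathsf a_l^2$, bounds $\mathsf a_l$.

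It follows that $h_t^{l,k}=O_l(1)$ and $u_t^{l,k}-z_t^l=O_l(\tau)$. Moment bounds for independent sums give $\varepsilon\sum_{m\le l}z_t^m=O_*(1)$. By (10), $x_t^l=O_*(1)$, and so $\chi_t$ is bounded.

*Backward pass.* Put
$$\mathsf b_l=\max_{j,s}\big(|B^{l,j}_{ts}|+|b^l_{ts}|+\|\delta_t^{l,j}\|\big),\qquad M'_l=\Big(\frac1L\sum_{m>l}\mathsf b_m^2\Big)^{1/2}.$$
In block $l$, put
$$\mu_j=\|v_t^j\|+\tau^{-1}|\mathbb Ev_t^j|+\tau^{-1}\max_s\|\partial v_t^j/\partial\hat h_s^j\|.$$
Equation (6) gives $\mu_k\lesssim1+M_l'$. In layer $j$,
$$
\frac{\partial\delta_t}{\partial\hat h_s}=\phi'(h_t)\frac{\partial v_t}{\partial\hat h_s}+\phi''(h_t)\,v_t\Big(\mathbb 1_{s=t}+\tau\sum_{r<t}A_{tr}\frac{\partial\delta_r}{\partial\hat h_s}\Big).\tag{11}
$$
The expectation of each term is $\lesssim\tau\mu_j$. For the term $\phi''(h_t)v_t$, this follows by replacing $h_t$ with $\hat h_t$ and applying (9). Thus $|B^j_{ts}|+\|\delta_t^j\|\lesssim\mu_j$.

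Now (4) gives $\mu_{j-1}\lesssim\mu_j$ for $j\ge2$, and (7)–(8) give $|b^l_{ts}|\lesssim\mu_1$. So $\mathsf b_l\lesssim1+M_l'$, and Gronwall's inequality bounds $\mathsf b_l$. By (6), $p_t^l=O_*(1)$. The remaining assertions follow from (4). ∎

Let $a^l_{ts}=A^{l,k}_{ts}\,\mathbb E[\phi_k'(\hat h_t^{l,k})\phi_k'(\hat h_s^{l,k})]$, and define
$$
\begin{aligned}
\bar x_t^l&=U\xi_t+\varepsilon\sum_{m\le l}z_t^m+\frac1L\sum_{m\le l}\sum_{s<t}a^m_{ts}\bar p_s^m,\\
\bar p_t^l&=\chi_tV+\varepsilon\sum_{m>l}\zeta_t^m+\frac1L\sum_{m>l}\sum_{s\le t}b^m_{ts}\bar x_s^{m-1}.
\end{aligned}\tag{12}
$$
Repeated substitution expresses these as linear combinations of $U,V,\varepsilon z_s^m,\varepsilon\zeta_s^m$ with bounded deterministic coefficients.

**Lemma B.2.** $x_t^l-\bar x_t^l=O_*(\tau)$ and $p_t^l-\bar p_t^l=O_*(\tau)$.

*Proof.* By (6), the claim for $x_s$, $s\le t$, implies the claim for $p_t$. So assume it for $p_s$, $s<t$. Taylor expansion in the last layer of block $m$ gives
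$$\phi(h_t)=\phi(\hat h_t)+\tau\sum_{s<t}A_{ts}\phi'(\hat h_t)\phi'(\hat h_s)\,\bar p_s^m+O_m(\tau^2).$$
By (10), it remains to prove for each $s$ that
$$Q=\frac1L\sum_{m\le l}\theta^m\bar p_s^m=O_*(\tau),\qquad\text{where }\ \theta^m=A^{m,k}_{ts}\,G\big[\phi'(\hat h_t^{m,k})\phi'(\hat h_s^{m,k})\big].$$

Write $\bar p_s^m=y^{m,0}+\varepsilon\sum_{i=1}^Ly^{m,i}$. Here $y^{m,0}$ depends only on $(U,V)$, and $y^{m,i}$ is a centered function of $\omega^i$. These variables and their derivatives are $O(1)$.

The terms of $Q$ with $0\le i<m$ form a martingale sum in increasing $m$, with increments $O(1/L)$. The terms with $i>m$ form one in decreasing $m$. By Burkholder's inequality, both sums are $O(L^{-1/2})$. The terms with $i=m$ sum to $O(\varepsilon)$. Hence $Q=O(\tau)$.

A derivative of $Q$ in $\omega^i$ equals
$$\frac{\mathbb 1_{i\le l}}L(\partial\theta^i)\bar p_s^i+\frac\varepsilon L\sum_{m\le l}\theta^m\,\partial y^{m,i}.$$
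Given $\omega^i$, the summands with $m\ne i$ are independent and centered. So this derivative is $O(1/L+\varepsilon L^{-1/2})=O(\varepsilon\tau)$. ∎

## Appendix C. The Contribution of One Block

This is the step in which the internal structure of the block disappears.

Fix block $l$. Let $R_{ts}$ be the coefficient of $\varepsilon\zeta_s^l$ in $\bar x_t^{l-1}$, and let $S_{ts}$ be the coefficient of $\varepsilon z_s^l$ in $\bar p_t^l$. Put $\beta=\varepsilon/\tau=L\varepsilon^2\le1$. Evaluate the kernels (1) of this block at the Gram matrix $C$. We write $\approx$ for equality up to $O(\tau)$.

**Lemma C.1.** We have $\langle z_t,z_s\rangle\approx K^k_{ts}$ and $\langle\zeta_t,\zeta_s\rangle\approx D_{ts}\dot K^k_{ts}$. Up to $O(\tau)$, the coefficients $a^l,b^l$ are given by (3) for the pair $(\beta K^k,\Theta^k)$.

*Proof.* **Step 1: covariances.** We have $h^j\approx\hat h^j$, and Gaussian expectations are locally Lipschitz in the covariance. By induction on $j$, $\langle u_t^j,u_s^j\rangle\approx K^j_{ts}$. This proves the first claim. It also allows us to evaluate expectations over $\hat h^j$ at covariance $K^{j-1}$, with error $O(\tau)$. At that covariance, and with $\hat u_s^j=G_j\phi_j(\hat h_s^j)$, define
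$$P^j_{ts}=\mathbb E\,\phi_j''(\hat h_t)\phi_j''(\hat h_s),\qquad Q^j_{ts}=\mathbb E\,\phi_j'''(\hat h_t)\phi_j'(\hat h_s),\qquad E^j_{ts}=\mathbb E\,\phi_j''(\hat h_t)\hat u_s^j.$$

Put $B^{k+1}=\beta S$. Every layer $1\le j\le k$ admits a decomposition
$$
v_t^j=\check v_t^j+\tau\sum_{s\le t}B^{j+1}_{ts}\hat u_s^j+e_t^j,\tag{13}
$$
where $\check v_t^j$ is centered and does not involve $\hat h^j$, and
$$e_t^j=O(\tau),\qquad\mathbb Ee_t^j=O(\tau^2),\qquad\partial e_t^j/\partial\hat h_s^j=O(\tau^2).$$
For $j<k$, this follows from (4) with $\check v=\hat v$. For $j=k$, take $e=p-\bar p$ and use Lemma B.2.

By independence, $\langle\delta_t^j,\delta_s^j\rangle\approx J^j_{ts}\langle v_t^j,v_s^j\rangle$. Define $D^k=D$ and $D^{j-1}_{ts}=J^j_{ts}D^j_{ts}$. Downward induction gives
$$\langle v_t^j,v_s^j\rangle\approx D^j_{ts},\qquad\langle\delta_t^j,\delta_s^j\rangle\approx D^{j-1}_{ts}.$$
Hence $\langle\zeta_t,\zeta_s\rangle\approx\nu_t\nu_sD^0_{ts}=D_{ts}\dot K^k_{ts}$.

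**Step 2: the forward drift.** For $s<t$ put
$$F^j_{ts}=\beta R_{ts}\dot K^j_{ts}-w_{ts}\Theta^j_{ts},\qquad\bar A^j_{ts}=F^{j-1}_{ts}-\eta_jw_{ts}K^{j-1}_{ts}.$$
By (1), $F^j_{ts}=J^j_{ts}\bar A^j_{ts}$. Lemma B.2 gives
$$\tau^{-1}\mathbb E\,\partial u_t^0/\partial\hat v_s^0\approx\beta R_{ts}\nu_t\nu_s=F^0_{ts}.$$
For $1\le j<k$ we have $\partial\delta_r^j/\partial\hat v_s^j\approx\mathbb 1_{r=s}\phi_j'(\hat h_s^j)$. So (4) gives
$$\tau^{-1}\mathbb E\,\partial u_t^j/\partial\hat v_s^j\approx J^j_{ts}A^j_{ts}.$$
Induction using (5) yields $A^j\approx\bar A^j$ for all $j$. Therefore $a^l\approx F^k$, as claimed.

**Step 3: the backward recursion.** In layer $j$, equation (13) gives
$$\tau^{-1}\frac{\partial v_t}{\partial\hat h_s}\approx B^{j+1}_{ts}\phi'(\hat h_s),\qquad\frac{\partial\delta_r}{\partial\hat h_s}\approx\mathbb 1_{r=s}\phi''(\hat h_s)\check v_s.$$
Expanding $\phi''(h_t)$ around $\hat h_t$, and applying (9) to $e_t^j$, gives
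$$\tau^{-1}\mathbb E\,\phi''(h_t)v_t\approx\sum_{s\le t}B^{j+1}_{ts}E^j_{ts}+\sum_{s<t}\bar A^j_{ts}Q^j_{ts}D^j_{ts}.$$
Insert these into (11) and (5). We obtain $B^j\approx\bar B^j$, where $\bar B^{k+1}=\beta S$ and
$$
\begin{aligned}
\bar B^j_{ts}&=J^j_{ts}\bar B^{j+1}_{ts}+D^j_{ts}\bar A^j_{ts}P^j_{ts}-\eta_jw_{ts}D^{j-1}_{ts}\qquad(s<t),\\
\bar B^j_{tt}&=J^j_{tt}\bar B^{j+1}_{tt}+\sum_{s\le t}\bar B^{j+1}_{ts}E^j_{ts}+\sum_{s<t}D^j_{ts}\bar A^j_{ts}Q^j_{ts}.
\end{aligned}\tag{14}
$$

**Step 4: a conserved differential form.** With $d$ as in (3), define
$$\Omega^j=\sum_{s<t}D^j_{ts}\,dF^j_{ts}+{\sum_{s\le t}}'\bar B^{j+1}_{ts}\,dK^j_{ts}.$$
We claim that $\Omega^j=\Omega^{j-1}$. Price's formula gives
$$
\begin{aligned}
dK^j_{ts}&=J^j_{ts}\,dK^{j-1}_{ts}+\tfrac12E^j_{ts}\,dK^{j-1}_{tt}&&(s<t),\\
dK^j_{tt}&=(J^j_{tt}+E^j_{tt})\,dK^{j-1}_{tt},\\
dJ^j_{ts}&=P^j_{ts}\,dK^{j-1}_{ts}+\tfrac12Q^j_{ts}\,dK^{j-1}_{tt}&&(s<t).
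\end{aligned}
$$
Differentiating $F^j=J^j\bar A^j$ gives
$$D^j_{ts}\,dF^j_{ts}=D^{j-1}_{ts}\big(dF^{j-1}_{ts}-\eta_jw_{ts}\,dK^{j-1}_{ts}\big)+D^j_{ts}\bar A^j_{ts}\,dJ^j_{ts}.$$
Substitute these identities into $\Omega^j$. For $s<t$, the coefficient of $dK^{j-1}_{ts}$ is the first line of (14). The coefficient of $\frac12dK^{j-1}_{tt}$ is the second line. This proves the claim.

Now $\Omega^k$ is the right side of the second equation of (3) for the pair $(\beta K^k,\Theta^k)$. At the other end, $F^0_{ts}=\beta R_{ts}\nu_t\nu_s$ and $K^0_{ts}=\nu_t\nu_s(C_{ts}+\sigma^2)$, so
$$\Omega^0={\sum_{s\le t}}'\nu_t\nu_s\bar B^1_{ts}\,dC_{ts}+\nu_t'\Big(\sum_{r<t}\beta R_{tr}\nu_rD^0_{tr}+\sum_{r\le t}\bar B^1_{tr}\nu_r(C_{tr}+\sigma^2)\Big)dC_{tt}.$$
By (8) and Lemma B.2, the first sum in parentheses is $\approx\tau^{-1}\langle x_t^{l-1},\hat v_t^0\rangle$. Comparison with (7) gives $\sum'_{s\le t}b^l_{ts}\,dC_{ts}\approx\Omega^0=\Omega^k$, coefficient by coefficient. ∎

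## Appendix D. The Infinite-Depth Limit

Consider bounded measurable data $(\chi,a,b,C,D)$, with $C(\lambda)$ positive semidefinite and $D(\lambda)$ symmetric. Substitution in (2) writes each variable formally as
$$y=y^U\!\cdot U+y^VV+\sum_r\int_0^1\big(y_r\,dZ_r+\tilde y_r\,d\tilde Z_r\big).$$
The coefficients depend only on $(\chi,a,b)$, and they determine $R$ and $S$. Define
$$[y,y']=y^U\!\cdot y'^U+y^Vy'^V+\sum_{r,s}\int_0^1\big(y_rK_{rs}y_s'+\tilde y_rD_{rs}\dot K_{rs}\tilde y_s'\big)\,d\mu.$$
Call the data an *$e$-solution* if (3) and the equations
$$C_{ts}=[x_t,x_s],\qquad D_{ts}=[p_t,p_s],\qquad\chi_t=\ell_t'\big(x_t(1)^V\big)$$
hold up to an error $e$, uniformly in $\lambda$.

**Lemma D.1.** Two $e$-solutions for the same signature, both bounded by $M$, differ by $O(e)$ uniformly. The constant may depend on $M$.

*Proof.* We use induction over the passes. Suppose that all quantities from earlier passes differ by $O(e)$.

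In forward pass $t$, let $\Delta(\lambda)$ be the largest difference in $a_{ts}(\lambda)$ or $C_{ts}(\lambda)$ over $s\le t$. The coefficients of $x_t(\lambda)$ differ by $\lesssim e+\int_0^\lambda\Delta$ in the supremum norm. The only noise of index $t$ in $x_t(\lambda)$ is $Z_t(\lambda)$. So $[x_t(\lambda),x_s(\lambda)]$ involves the new entries of $C$ only at depths $\mu\le\lambda$.

The kernels and their derivatives are locally Lipschitz. Hence $C_{ts}(\lambda)$, and then $a_{ts}(\lambda)$, differ by $\lesssim e+\int_0^\lambda\Delta$. Gronwall's inequality gives $\Delta\lesssim e$, and the same bound follows for $\chi_t$.

In backward pass $t$, define $\Delta$ using $b_{ts}$ and $D_{ts}$. The process $\tilde Z_t$ enters $p_t(\lambda)$ only through its increments on $[\lambda,1]$. The same argument gives $\Delta(\lambda)\lesssim e+\int_\lambda^1\Delta$, and Gronwall's inequality applies again. ∎

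**Proof of Theorem 5.2(a).** We construct an approximate solution from the depth-$L$ kets. Keep their $\chi_t$. For $\lambda\in((l-1)/L,l/L]$, with $l=1$ at $\lambda=0$, take $C(\lambda)$ and $D(\lambda)$ from block $l$. Define $a(\lambda),b(\lambda)$ by (3), using the values $C,D,R,S$ of block $l$ and the averaged pair $(\beta\bar K,\bar\Theta)$. By Lemma B.1, these data are bounded uniformly in $L$.

*Regularity of the coefficients.* In (12), consider the coefficient at level $l$ of a noise from block $i$. It consists of an explicit indicator, when one is present, and a remainder. The remainder changes by $O(1/L)$ when $l$ or $i$ changes by one. This follows by induction over the passes, since changing $i$ alters an indicator in only one term of an average over $m$. The coefficients of $U$ and $V$ likewise change by $O(1/L)$ with $l$.

Thus all coefficients have bounded variation in each index, and $R,S$ change by $O(1/L)$ between neighboring blocks. The matrices $C,D$ change by $O(\varepsilon)$.

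*Averaging.* Over one period of the design, $C,D,R,S$ are therefore constant up to $O(\tau)$. Formula (3) is linear in the pair of kernels. So Lemma C.1 gives, uniformly in $l$,
$$\frac1L\sum_{m\le l}(a^m,b^m)\approx\int_0^{l/L}(a,b)\,d\mu$$
and
$$\varepsilon^2\sum_{m\le l}\big(\langle z_t^m,z_s^m\rangle,\langle\zeta_t^m,\zeta_s^m\rangle\big)\approx\beta\int_0^{l/L}\big(\bar K_{ts},D_{ts}\dot{\bar K}_{ts}\big)\,d\mu.$$
By summation by parts, both relations remain valid with bounded weights of bounded variation.

Apply the first relation inductively over the passes. It shows that the remainders in (12), and the coefficients of $U,V$, are uniformly within $O(\tau)$ of their counterparts in (2). The explicit indicators differ only on sets of length $O(1/L)$. The second relation then shows that the second moments of $\bar x,\bar p$ are within $O(\tau)$ of the corresponding brackets $[\cdot,\cdot]$.

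By Lemma B.2, our data form an $O(\tau)$-solution for $(\beta\bar K,\bar\Theta)$. If $\alpha=1/2$, then $\beta=1$. If $\alpha>1/2$, the data form an $O(\tau+\beta)$-solution for $(0,\bar\Theta)$.

*Passing to the limit.* By Lemma D.1, the data are uniformly Cauchy as $L\to\infty$. Their limit is the unique bounded exact solution, and the stated rates follow. The defining formulas show that it is continuous in $\lambda$. The matrices $(K_{ts})$ and $(D_{ts}\dot K_{ts})$ are positive semidefinite, the latter by the Schur product theorem. So the Gaussian noises of Definition 5.1 exist.

Finally, each of $\bar x,\bar p$ is a linear function of $(U,V)$ plus $L$ independent centered terms of size $O(\varepsilon)$. Their covariances converge, and $L\varepsilon^3\to0$. Lyapunov's central limit theorem and Lemma B.2 give joint convergence in law. ∎

**Lemma D.2.** Suppose the signatures of a sequence of spherical designs converge in $C^2[-1,1]$ to the signature of a spherical design, all with the same $\sigma$. Then the limits converge for every training routine.

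*Proof.* For spherical designs, $K,\dot K,\Theta$ and their first derivatives in the Gram entries are globally bounded in terms of $\sigma$ and the $C^2$ norm of the signature. We first bound the solutions uniformly along the sequence, by induction over the passes.

In a forward pass, $\max_s|a_{ts}(\lambda)|\lesssim1+\int_0^\lambda\max_s|a_{ts}|$. This bounds $a$, and hence $R$, $C$ and $\chi_t$.

In a backward pass, $b_{ts}$ is linear, with bounded coefficients, in the $S_{tr}$ and the $D_{tr}$ with $r<t$. So $Y=\max_{s\le t}|b_{ts}|+\max_{s<t}|D_{ts}|$ satisfies $Y(\lambda)\lesssim1+\int_\lambda^1Y$. Once $Y$ is bounded, $D_{tt}$ satisfies the same inequality.

The solutions are therefore uniformly bounded $o(1)$-solutions for the limiting signature. By Lemma D.1 they converge, and so do the covariances of the Gaussian processes. ∎

## Appendix E. Recovering the Signature

Take $T=1$ and $\ell_0'\equiv1$. By (3), $b_{00}$ is a bounded multiple of $S_{00}(\lambda)=\int_\lambda^1b_{00}$, so $b_{00}=0$. Thus $p_0(\lambda)=V+\tilde Z_0(1)-\tilde Z_0(\lambda)$, which is independent of $U$ and $Z$.

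Put $f(\lambda)=\langle V,x_1(\lambda)\rangle$. Both $f(\lambda)$ and $R_{10}(\lambda)$ equal $\int_0^\lambda a_{10}$. With $w_{10}=1$, we obtain
$$
C_{10}'=K_{10},\qquad f'=\dot K_{10}\,f-\Theta_{10},\qquad f(0)=0.\tag{15}
$$
As a check, the linear block gives $f(1)=-\eta_1\exp(1)\,\xi_0\cdot\xi_1$, in agreement with the one-step formula of [2].

**Proof of Theorem 5.2(b).** Equal signatures give equal limits by part (a). Conversely, (15) gives
$$C_{10}'(0)=K(\xi_1,\xi_0),\qquad f'(0)=-\Theta(\xi_1,\xi_0).$$
Every positive semidefinite $2\times2$ matrix is the Gram matrix of two inputs. So the limit determines both kernels. ∎

**Proof of Theorem 5.2(c).** Let $\xi_0,\xi_1$ have norms $r_0,r_1$ and a fixed cosine $\rho\in(-1,1)$. Let $r_0,r_1\to\infty$ at a fixed ratio. We have
$$C_{00}=r_0^2+\lambda K(1),\qquad C_{10}=\rho r_0r_1+\int_0^\lambda K_{10},\qquad C_{11}=r_1^2+\lambda K(1)+\Big\|\int_0^\lambda f'p_0\Big\|^2.$$
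Hence $\dot K=O(r_0^{-2})$. It follows that $\|p_0-V\|\to0$ and $f(\lambda)\to-\lambda\Theta(\rho)$, uniformly in $\lambda$. The argument of the kernels at depth $\lambda$ is therefore
$$\rho+\frac{\lambda K(\rho)+\sigma^2}{r_0r_1}-\frac\rho2\left(\frac{\lambda K(1)+\sigma^2}{r_0^2}+\frac{\lambda K(1)+\lambda^2\Theta(\rho)^2+\sigma^2}{r_1^2}\right)+o(r_0^{-2}).$$
Integrating (15), the output after one step is
$$f(1)=-\Theta(\rho)-\frac{\frac12(K\Theta)'(\rho)+\sigma^2\Theta'(\rho)}{r_0r_1}+\frac{c_0}{r_0^2}+\frac{c_1}{r_1^2}+o(r_0^{-2}),$$
where $c_0,c_1$ do not depend on $r_0,r_1$.

The leading term determines $\Theta$. Three values of the ratio $r_0/r_1$ separate the next three coefficients, which determines $(K\Theta)'$. Since $(K\Theta)(0)=0$, this determines $K\Theta$. As $\Theta$ is a nonzero power series, it determines $K$. ∎
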